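# Quadratic Variation of the Ishikawa Parameters Determines the Worst-Case Fixed Point Residual of Constant-Step Shrinking Extragradient Methods for Lipschitz Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cyclic and parallel shrinking extragradient methods of Khonchaliew, Farajzadeh and Petrot seek a common solution of $N$ pseudomonotone equilibrium problems and $M$ fixed point problems. Both contain an Ishikawa-type step with parameters $\alpha_k,\beta_k$. We study them with a constant step size, Lipschitz quasi-nonexpansive mappings, and bifunctions satisfying a four-point Lipschitz condition. For all prescribed parameters with $\sup\beta_k<1$, we determine the dimension-free worst-case order of the smallest fixed point residual in $n$ iterations. It is $(n^{1/4}+V_n^{1/2})^{-1}$, where $V_n$ is a quadratic variation of the sequence $\beta_k(1-\alpha_k)/(1-\beta_k)$, defined differently for the two methods. The lower bound already holds for monotone affine variational inequalities and nonexpansive mappings. The usual parameters give the order $n^{-1/4}$, whereas oscillating ones give any exponent between $1/4$ and $1/2$. When $N,M\ge2$, either method can be almost quadratically faster than the other in this measure.

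**Keywords:** equilibrium problem; shrinking method; Ishikawa iteration; lower bound; quadratic variation

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem of Blum and Oettli [1] asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. We write $EP(f,C)$ for its solution set. Given bifunctions $f_1,\dots,f_N$ and mappings $T_1,\dots,T_M:C\to C$, we consider the problem of finding a point of

$$S=\Big(\bigcap_{i=1}^N EP(f_i,C)\Big)\cap\Big(\bigcap_{j=1}^M Fix(T_j)\Big).\tag{1}$$

For pseudomonotone bifunctions, Tran et al. [2] introduced the extragradient step

$$\begin{cases}y^i(x)=\operatorname{argmin}\{\rho f_i(x,y)+\frac12\|y-x\|^2:y\in C\},\\ z^i(x)=\operatorname{argmin}\{\rho f_i(y^i(x),y)+\frac12\|y-x\|^2:y\in C\}.\end{cases}\tag{2}$$

Strong convergence can be enforced by projecting the starting point onto outer approximations of the solution set. The hybrid methods of Haugazeau [3] and of Nakajo and Takahashi [4] use two half-spaces for this purpose. The shrinking method of Takahashi et al. [5] keeps all the half-spaces found so far.

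Dinh and Kim [6] coupled the hybrid method and (2) with a step modelled on Ishikawa's iteration [7]:

$$u_k=\beta_k\big(\alpha_kx_k+(1-\alpha_k)Tx_k\big)+(1-\beta_k)Tz_k,\tag{3}$$

where $z_k$ is the extragradient point. Hieu et al. [8] handled finite families by retaining the candidate farthest from $x_k$.

In 2019, Khonchaliew, Farajzadeh and Petrot [9] combined these ideas in a cyclic shrinking method, CSEM, and a parallel one, PSEM. They proved strong convergence to $P_S(x_0)$ when $\alpha_k\to1$ and $\sup\beta_k<1$. In their experiment, $\alpha_k<1$ performed better than the Mann choice $\alpha_k=1$. They also expected PSEM to need fewer iterations than CSEM ([9], Remark 2). This raises two questions. How much can the step (3) gain, and which method is faster?

We answer both questions for the worst case of the smallest fixed point residual in $n$ iterations, assuming a constant step size and Lipschitz data (Definition 1). The answer depends on the weights

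$$w_k=\frac{\beta_k(1-\alpha_k)}{1-\beta_k}.\tag{4}$$

If $x_0$ is within distance $D$ of $S$, then the worst case has exact order

$$\frac{D}{n^{1/4}+V_n^{1/2}},$$

where $V_n$ is a quadratic variation of $w_0,\dots,w_n$ (Definition 2).

The reason is that $u_k-x_k$ is proportional to $w_k(Tx_k-x_k)+(Tz_k-x_k)$. These two terms can cancel. At nearby points, however, they cannot cancel for two different weights unless the residual is small. With $N$ bifunctions, the farthest-point rule can switch between $N$ different cancellations. Thus, a periodic pattern accelerates PSEM only if it takes more than $N$ values.

The closest rate results known to us are those of Pang [10]. Under a linear metric inequality, he proved the rate $O(1/k)$ for the objective value in Haugazeau's method and gave a matching example. The exponent $1/4$ in our upper bound comes from a known square-root estimate for products of operators, due to Cegielski and Zalas [11] (see also [12], Fact 2.8). Nonconstant step sizes have been used to accelerate gradient descent [13] and the extragradient method [14], whereas our step size is fixed. We know of no earlier bound, upper or lower, for these projection methods in terms of the variation of their relaxation parameters.

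Our construction uses two standard devices. It introduces a new coordinate at each iteration, as in [15], and it extends mappings from finitely many points, as in [16]. It also exploits the fact that an extragradient step need not be nonexpansive (compare [17]).

Section 2 gives the assumptions and tools. Section 3 proves the upper and lower bounds. Section 4 evaluates them for concrete parameters and compares the two methods.

## 2. Preliminaries

A mapping $T:C\to C$ is *quasi-nonexpansive* if $Fix(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in Fix(T)$. It is *nonexpansive* if it is $1$-Lipschitz.

For a bifunction with $f(x,x)=0$, we use the following conditions:

- (A1) $f$ is jointly weakly sequentially continuous;
- (A2) $f(x,\cdot)$ is convex and subdifferentiable on $C$ for every $x\in C$;
- (A3) $f$ is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$;
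- (A4′) $f(x,y')-f(x,y)-f(x',y')+f(x',y)\le L\|x-x'\|\|y-y'\|$ for all $x,x',y,y'\in C$.

Conditions (A1)–(A3) are those of [9]. The four-point condition (A4′) goes back to Antipin [18]. Taking $x'=y$ shows that it implies the Lipschitz-type condition (A4) of [9] with $L_1=L_2=L/2$. It holds for $f(x,y)=\langle Ax,y-x\rangle$ whenever $A$ is $L$-Lipschitz, and hence for the test problem of [9].

**Definition 1.** *Fix $N,M\ge1$, $L,D>0$, $\Lambda\ge1$ and $0<\rho<1/L$. The class $\mathcal P$ consists of all problems (1), in any Hilbert space and together with a starting point $x_0\in C$, such that:*

*(i) each $f_i$ satisfies (A1)–(A3) and (A4′);*

*(ii) each $T_j$ is quasi-nonexpansive and $\Lambda$-Lipschitz, and $I-T_j$ is demiclosed at $0$;*

*(iii) there is $p\in S$ with $\|x_0-p\|\le D$.*

**Lemma 1.** *For a problem in $\mathcal P$, the mappings (2) have the following properties:*

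*(i) for $x\in C$ and $p\in S$,*
$$\|z^i(x)-p\|^2\le\|x-p\|^2-(1-\rho L)\big(\|x-y^i(x)\|^2+\|y^i(x)-z^i(x)\|^2\big);$$

*(ii) $z^i$ is $3$-Lipschitz.*

**Proof.** Part (i) is the inequality of [19], quoted in [9] as Lemma 1(ii), with $L_1=L_2=L/2$.

For (ii), let $y$ minimize $\rho f_i(a,\cdot)+\frac12\|\cdot-x\|^2$ over $C$, and let $y'$ correspond in the same way to $a',x'$. The optimality condition gives

$$\rho[f_i(a,y')-f_i(a,y)]\ge\langle x-y,y'-y\rangle.$$

Adding the symmetric inequality and using (A4′), we obtain $\|y-y'\|\le\|x-x'\|+\rho L\|a-a'\|$. Hence $y^i$ is $2$-Lipschitz and $z^i$ is $3$-Lipschitz. □

**Lemma 2** (Kirszbraun [20])**.** *A nonexpansive mapping from a subset of a Euclidean space $H$ into $H$ has a nonexpansive extension to $H$.*

Throughout, $\theta\in(0,1]$ is fixed, and $\alpha_k\in[0,1]$ and $\beta_k\in[0,1-\theta]$ are prescribed sequences. We do not require $\alpha_k\to1$. With $w_k$ as in (4), we have

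$$\theta_k:=(1-\beta_k)(1+w_k)=1-\alpha_k\beta_k\in[\theta,1],\qquad 1\le1+w_k\le1/\theta.\tag{5}$$

Write $[k]_N=(k\bmod N)+1$ and $K_{ij}=\{k\ge0:[k]_N=i,\ [k]_M=j\}$.

**Definition 2.** *For a finite set $I$ of indices, the quadratic variation of $w$ on $I$, in the sense of Wiener [21], is*

$$\operatorname{Var}(I)=\max\Big\{\sum_t(w_{k_{t+1}}-w_{k_t})^2:\ k_1<k_2<\cdots\text{ in }I\Big\},$$

*with $\operatorname{Var}(I)=0$ if $|I|\le1$. We put*

$$V_n^{\rm P}=1+\min\sum_{i=1}^N\operatorname{Var}(I_i),\qquad V_n^{\rm C}=\min\sum_J\Big(1+\min_{1\le j\le M}\sum_{i=1}^N\operatorname{Var}(J\cap K_{ij})\Big).$$

*In $V_n^{\rm P}$, the minimum is over partitions of $\{0,\dots,n\}$ into $N$ possibly empty sets $I_i$. In $V_n^{\rm C}$, the outer minimum is over partitions of $\{0,\dots,n\}$ into any number of intervals $J$.*

The notation $A\lesssim B$ means $A\le cB$, where $c$ depends only on $N,M,\theta,\rho L,\Lambda$. We write $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$.

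## 3. Main Result

With a constant step size, both methods of [9] are instances of the following scheme.

**Shrinking Extragradient Scheme**

**Initialization.** Take $x_0\in C=:C_0$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Select $i_k$ and put $z_k=z^{i_k}(x_k)$.

**Step 2.** Let $u_k^j$ be given by (3) with $T=T_j$. Select $j_k$ and put $u_k=u_k^{j_k}$.

**Step 3.** Put $C_{k+1}=\{x\in C_k:\|x-u_k\|\le\|x-x_k\|\}$ and $x_{k+1}=P_{C_{k+1}}(x_0)$.

CSEM selects $i_k=[k]_N$ and $j_k=[k]_M$. PSEM selects $i_k$ to maximize $\|z^i(x_k)-x_k\|$, and then $j_k$ to maximize $\|u_k^j-x_k\|$. Our results hold for every way of breaking ties.

Put $R_k=\max_j\|x_k-T_jx_k\|$ and $d_k=u_k-x_k$. We say that $T_j$ is *tested* at step $k$ if $\|u_k^j-x_k\|\le\|d_k\|$. PSEM tests every mapping at every step, and CSEM tests $T_{[k]_M}$ at step $k$. We shall repeatedly use the identity

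$$u_k^j-x_k=(1-\beta_k)\big[w_k(T_jx_k-x_k)+(T_jz_k-x_k)\big].\tag{6}$$

**Lemma 3.** *For a problem in $\mathcal P$ and any selections, the scheme is well defined. With $\Phi_k=\|x_k-x_0\|^2$, the following hold for $k<l$.*

*(i) We have $\Phi_k+\|x_k-p\|^2\le D^2$, $\ \|x_l-x_k\|^2\le\Phi_l-\Phi_k$, and $\|d_k\|^2\le4(\Phi_{k+1}-\Phi_k)$.*

*(ii) We have $\|x_k-z_k\|^2\lesssim D\|d_k\|$. If $T_j$ is tested at step $k$, then also $\|x_k-T_jx_k\|^2\lesssim D\|d_k\|$.*

*(iii) If $i_k=i_l$ and $T_j$ is tested at both steps, then*
$$\theta\,|w_l-w_k|\,\|x_k-T_jx_k\|\le\|d_k\|+\|d_l\|+6\Lambda\|x_l-x_k\|.$$

**Proof.** Convexity, quasi-nonexpansiveness and Lemma 1(i) give

$$\|u_k-p\|^2\le\|x_k-p\|^2-\tfrac12\theta(1-\rho L)\|x_k-z_k\|^2.\tag{7}$$

Thus each of the closed convex sets $C_k$ contains $p$. For $x\in C_k$, the projection inequality gives $\|x-x_k\|^2+\Phi_k\le\|x-x_0\|^2$. We apply this with $x=p$ and $x=x_l$. Moreover, $x_{k+1}\in C_{k+1}$ implies $\|d_k\|\le2\|x_{k+1}-x_k\|$. This proves (i).

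Since $\|x_k-p\|^2-\|u_k-p\|^2\le2D\|d_k\|$, the first part of (ii) follows from (7). If $T_j$ is tested, then (6) gives

$$(1+w_k)\|x_k-T_jx_k\|\le\|d_k\|/\theta+\Lambda\|x_k-z_k\|.$$

As $\|d_k\|\le2D$, the second part follows.

For (iii), put $a_k=T_jx_k-x_k$ and $a_k'=T_jz_k-x_k$, and likewise for $l$. Then

$$(w_l-w_k)a_k=(w_la_l+a_l')-(w_ka_k+a_k')-w_l(a_l-a_k)-(a_l'-a_k').$$

By (6), the first two terms have norms at most $\|d_l\|/\theta$ and $\|d_k\|/\theta$. We also have $\|a_l-a_k\|\le2\Lambda\|x_l-x_k\|$. Since $i_k=i_l$, Lemma 1(ii) gives $\|a_l'-a_k'\|\le4\Lambda\|x_l-x_k\|$. The claim now follows from $w_l\le1/\theta$. □

**Theorem 1.** *For every problem in $\mathcal P$ and every $n\ge1$,*

$$\min_{0\le k\le n}R_k\lesssim\frac{D}{n^{1/4}+V_n^{1/2}},$$

*where $V_n=V_n^{\rm C}$ for CSEM and $V_n=V_n^{\rm P}$ for PSEM.*

**Proof.** Let $R$ be the minimum. By Lemma 3(i), $R\le2D$, and we may assume $R>0$.

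We first show that $R\lesssim Dn^{-1/4}$. This is clear if $n<M$. Otherwise, some $k\le n-M$ satisfies $\Phi_{k+M}-\Phi_k\le2MD^2/n$. Every $T_j$ is tested at some step $l\in[k,k+M)$. Hence Lemma 3(i) and (ii) give

$$\|x_k-T_jx_k\|\le\|x_l-T_jx_l\|+2\Lambda\|x_l-x_k\|\lesssim Dn^{-1/4}.$$

It remains to show that $R^2V_n\lesssim D^2$. For indices $k_1<l_1\le k_2<l_2\le\cdots$, Lemma 3(i) gives

$$\sum_t\big(\|d_{k_t}\|+\|d_{l_t}\|+6\Lambda\|x_{l_t}-x_{k_t}\|\big)^2\le132\Lambda^2D^2.\tag{8}$$

For PSEM, let $I_i=\{k\le n:i_k=i\}$. Apply Lemma 3(iii) to consecutive members $k<l$ of a chain attaining $\operatorname{Var}(I_i)$, each time with an index $j$ attaining $R_k$. By (8), $\theta^2R^2\operatorname{Var}(I_i)\le132\Lambda^2D^2$. Summing over $i$ gives the claim.

For CSEM, divide $\{0,\dots,n\}$ into intervals from left to right. An interval that begins at $k$ ends just before the first $l>k$ with $\|x_l-x_k\|>R/(4\Lambda)$, or at $n$ if there is no such $l\le n$. By Lemma 3(i), there are at most $1+16\Lambda^2D^2/R^2$ intervals.

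For each interval $J$, let $j(J)$ attain $R_k$ at its left endpoint. Then $\|x_l-T_{j(J)}x_l\|\ge R/2$ for all $l\in J$. For fixed $i$, Lemma 3(iii) and (8) give

$$\tfrac14\theta^2R^2\sum_J\operatorname{Var}(J\cap K_{i,j(J)})\le132\Lambda^2D^2.$$

Summing over $i$ and using the bound on the number of intervals completes the proof. □

We now construct problems that attain this bound. Fix $n\ge1$, and let $H$ be the Euclidean space of points

$$x=(h,v,\xi,\eta,\omega,\zeta),\qquad\omega=(\omega^1,\dots,\omega^N),$$

where $h,\xi\in\mathbb R$, $\ v,\eta,\omega^i\in\mathbb R^{M+1}$ and $\zeta\in\mathbb R^{n+1}$. Take

$$C=\{x:\eta\ge0,\ \zeta\ge0\},\qquad x_0=0,\qquad e=(1,0,0,0,0,0).$$

Let $e_1,\dots,e_{n+1}\in H$ be the unit vectors of the block $\zeta$, and put $e_0=0$. Let $b_1,\dots,b_{M+1}$ be the unit vectors of $\mathbb R^{M+1}$, and let $\mathbf 1$ be their sum.

The coordinate $h$ will measure progress towards the solution $e$, and $v$ will carry the residual. The block $\omega^i$ will store a weight, which the $i$th extragradient step copies into $\eta$. The block $\zeta$ will allow each new cut to be satisfied by moving sideways.

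Put $\lambda=\rho L/(5M)$. For $0<\tau\le\lambda$, define $f_i(x,y)=\langle A_ix,y-x\rangle$, where

$$\rho A_ix=\Big(\tau\lambda\langle\mathbf 1,\eta\rangle-\tau\xi,\ \ 0,\ \ \lambda\langle\mathbf 1,\eta\rangle-\tau(1-h),\ \ \lambda\big[(\tau(1-h)-\xi)\mathbf 1-\omega^i\big],\ \ \lambda\eta^{[i]},\ \ 0\Big).\tag{9}$$

Here $\eta^{[i]}$ has $\eta$ in position $i$ and zero in the other $N-1$ positions.

**Lemma 4.** *Each $A_i$ is affine, monotone and $L$-Lipschitz, and $A_ie=0$. If $x\in C$ satisfies $\xi=0$, $\eta=0$ and $0\le\omega^i\le\tau(1-h)\mathbf 1$, then*

$$y^i(x)=x+\big(0,0,\tau(1-h),0,0,0\big),\qquad z^i(x)=x+\big(\tau^2(1-h),0,\tau(1-h),\lambda\omega^i,0,0\big).$$

**Proof.** The linear part of $\rho A_i$ is a sum of four skew-symmetric operators. They couple the pairs $(h,\xi)$, $(h,\eta)$, $(\xi,\eta)$ and $(\eta,\omega^i)$. The sum of their norms is

$$\tau+(\tau\lambda+\lambda)\sqrt{M+1}+\lambda\le5M\lambda=\rho L.$$

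Substitution gives $A_ie=0$.

For these bifunctions, $y^i(x)=P_C(x-\rho A_ix)$ and $z^i(x)=P_C(x-\rho A_iy^i(x))$. The $\eta$-block of $x-\rho A_ix$ is $\lambda(\omega^i-\tau(1-h)\mathbf 1)\le0$, and $P_C$ replaces it by zero. This gives the formula for $y^i(x)$. Consequently,

$$\rho A_iy^i(x)=-\big(\tau^2(1-h),0,\tau(1-h),\lambda\omega^i,0,0\big),$$

and the second projection has no effect. □

The next lemma shows that the blocks $v$ and $\omega$ can be made to follow a prescribed path of small quadratic variation.

**Lemma 5.** *There is $\varepsilon\in(0,1/4]$, depending only on $\theta$, with the following property. Let $0<\tau\le\min\{\varepsilon,\lambda\}$, let $a\ge0$, and let selections $(i_k,j_k)_{0\le k\le n}$ be prescribed. Suppose that vectors $Y_k=(0,v_k,0,0,\omega_k,0)$ and numbers $\varphi_k$, for $1\le k\le n+1$, satisfy:*

*(a) $Y_k\ge0$, the largest entry of $v_k$ is $a$, and $\|Y_1\|=\dots=\|Y_{n+1}\|\le\varepsilon\tau$;*

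*(b) $\lambda\langle\omega_k^{i_k},b_{j_k}\rangle=(1+w_k)\langle v_k,b_{j_k}\rangle$ for $1\le k\le n$;*

*(c) $\|Y_l-Y_k\|^2\le\varphi_l-\varphi_k$ for $k<l$, and*
$$\varphi_{k+1}-\varphi_k\le(\varepsilon\tau)^2,\qquad\varphi_{n+1}-\varphi_1+n\tau^4\le\varepsilon.$$

*Then there are nonexpansive mappings $T_1,\dots,T_M:C\to C$, all fixing $e$, for which the scheme with the operators (9) and these selections generates*

$$x_k=h_ke+Y_k+se_k\qquad(1\le k\le n+1),$$

*where $s=25\tau^2/\theta^2$ and $0<h_k\le3/4$. Moreover, $R_k\ge a/2$ for $0\le k\le n$. For $k\ge1$, the bound $\|x_k-T_jx_k\|\ge a/2$ holds for every $j\le M$ with $\langle v_k,b_j\rangle=a$, and for $k=0$ it holds for every $j$.*

*Here and in (a), the last entry of $v_k$ is understood to be zero.*

**Proof.** In this proof, the constants in $O(\cdot)$ depend only on $\theta$, and $\varepsilon$ is taken small in terms of them. Put $h_0=s_0=0$ and $Y_0=0$, and put $s_k=s$ for $k\ge1$. Let $X_k=Y_k+s_ke_k$. The vectors $X_1,\dots,X_{n+1}$ are orthogonal to $e$ and have a common norm $r=O(\varepsilon\tau)$.

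*Step 1: the numbers $h_k$.* Let $m(h)=\max\{h,1/2\}$. Given $h_k\in[0,3/4]$, put $x_k=h_ke+X_k$ and

$$\psi_k=m(h_k)-h_k,\qquad\delta_k=(1-\beta_k)\big[w_k\psi_k+m\big(h_k+\tau^2(1-h_k)\big)-h_k\big].$$

By (5),

$$\max\{\theta\psi_k,\ \theta\tau^2/4\}\le\delta_k\le\psi_k+\tau^2\le1,\qquad\text{so}\qquad r^2=O(\varepsilon^2\delta_k).\tag{10}$$

For $h\ge\theta/8$, write $x=he+X_{k+1}$ and $\mu=\delta_k/h$, and define

$$F_k(h)=\mu^2\|x\|^2-2\mu\langle x,x-x_k\rangle.$$

Expanding this expression and using (10), we obtain

$$\big|F_k(h)-\delta_k^2+2\delta_k(h-h_k)\big|=\Big|\frac{\delta_k^2r^2}{h^2}-\frac{2\delta_k}{h}\langle X_{k+1},X_{k+1}-X_k\rangle\Big|\le\frac{\delta_k^2}{4}.\tag{11}$$

For $1\le k\le n$, put $\Delta_k=(8/\theta)(\varphi_{k+1}-\varphi_k+s^2)$. By (c), $\Delta_k=O(\varepsilon^2\tau^2)$ and $\sum_k\Delta_k=O(\varepsilon)$. Hence $\Delta_k\le\delta_k/8$ and $\sum_k\Delta_k\le1/4$.

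Call $k$ *fast* if $\psi_k>16\tau^2/\theta$, and *slow* otherwise. The index $0$ is fast, and $\delta_0/4\ge\theta/8$. We define $h_{k+1}$ and a number $g_k$ as follows.

- If $k$ is fast, then (11) shows that $F_k$ changes sign on $[h_k+\delta_k/4,\ h_k+2\delta_k/3]$. Let $h_{k+1}$ be a zero in this interval, and put $g_k=0$. Since $\delta_k\le17\psi_k/16$, we have $h_{k+1}<1/2$.
- If $k$ is slow, put $h_{k+1}=h_k+\Delta_k$. Since $\delta_k\le17\tau^2/\theta$, inequality (11) gives $\delta_k^2/2\le F_k(h_{k+1})\le5\delta_k^2/4\le\theta s^2$. We can therefore choose $g_k\in[0,\theta_ks]$ with $2g_ks-g_k^2=F_k(h_{k+1})$.

The numbers $h_k$ increase, so the fast indices form an initial segment. By induction, $\theta/8\le h_k\le3/4$ for $k\ge1$, and the construction can be continued up to $h_{n+1}$. In both cases,

$$F_k(h_{k+1})=2g_ks_k-g_k^2.\tag{12}$$

Moreover, $h_{k+1}-h_k\ge\Delta_k$ for all $k\ge1$. Thus, for $1\le k<l$, conditions (a) and (c) give

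$$\langle x_k,x_l-x_k\rangle=h_k(h_l-h_k)-\tfrac12\|Y_l-Y_k\|^2-s^2\ge0.\tag{13}$$

*Step 2: the cuts.* Put

$$\mu_k=\delta_k/h_{k+1},\qquad d_k=\mu_kx_{k+1}-g_ke_k,\qquad u_k=x_k+d_k.$$

Equation (12) says that $\|d_k\|^2=2\langle d_k,x_{k+1}-x_k\rangle$. Therefore

$$B_k:=\{x:\|x-u_k\|\le\|x-x_k\|\}=\{x:\mu_k\langle x_{k+1},x-x_{k+1}\rangle\ge g_k\langle e_k,x\rangle\}.$$

By (13), $x_l\in B_k$ for all $l>k$. Also, every $x\in C\cap B_k$ satisfies $\langle x_{k+1},x-x_{k+1}\rangle\ge0$. Hence $x_{k+1}$ is the projection of $0$ onto $C\cap B_0\cap\dots\cap B_k$. It remains to find mappings that produce these points $u_k$.

*Step 3: the mappings.* Lemma 4 applies at every $x_k$, because the entries of its $\omega$-block lie in $[0,\tau/4]$. Put $z_k=z^{i_k}(x_k)$, and consider the nonexpansive mappings

$$U_j(h,v,\xi,\eta,\omega,\zeta)=\big(m(h),\ v+\langle\eta-v,b_j\rangle b_j,\ 0,\ 0,\ \omega,\ \zeta\big).$$

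Lemma 4 and condition (b), which holds trivially for $Y_0$, give

$$(1-\beta_k)\big[w_k(U_{j_k}x_k-x_k)+(U_{j_k}z_k-x_k)\big]=\delta_ke.$$

For every $j$, define $T_je=e$ and

$$T_jQ=U_jQ+\frac{\mu_kX_{k+1}-g_ke_k}{\theta_k}\qquad\text{for }Q\in\{x_k,z_k\},\ 0\le k\le n.\tag{14}$$

These values belong to $C$, because $s_k':=s_k-g_k/\theta_k\ge0$. By (5), the right side of (6) for $j=j_k$ equals $\delta_ke+\mu_kX_{k+1}-g_ke_k=d_k$, as required.

*Step 4: nonexpansiveness.* On the pair $x_k,z_k$, the mapping $T_j$ is a translate of $U_j$, so there is nothing to check. Let $Q\in\{x_k,z_k\}$ and $Q'\in\{x_l,z_l\}$ with $k<l$. We also allow $Q'=e$, in which case we put $s_l=s_l'=\delta_l=0$.

Let $h,h'$ be the first coordinates of $Q,Q'$. Let $\widehat Q,\widehat Q'$ be the parts of $U_jQ,U_jQ'$ in the blocks $v$ and $\omega$. Both have norm at most $2r$. We have

$$T_jQ=m(h)e+\widehat Q+s_k'e_k+\mu_kX_{k+1}/\theta_k,$$

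where the last term is orthogonal to $e$ and has norm $O(\delta_kr)$. Consequently,

$$\|T_jQ-T_jQ'\|^2\le(m(h)-m(h'))^2+\|\widehat Q-\widehat Q'\|^2+s_k'^2+s_l'^2+O\big(r^2(\delta_k+\delta_l)\big).$$

On the other hand,

$$\|Q-Q'\|^2\ge(h-h')^2+\|\widehat Q-\widehat Q'\|^2+s_k^2+s_l^2.$$

By (10), the error term is $O(\varepsilon^2(\delta_k^2+\delta_l^2))$. It therefore suffices to show that

$$\big[(h-h')^2-(m(h)-m(h'))^2\big]+(s_k^2-s_k'^2)+(s_l^2-s_l'^2)\ge c(\delta_k^2+\delta_l^2)\tag{15}$$

for some $c>0$ depending only on $\theta$. All three terms on the left are nonnegative.

If $k$ is slow, then $0\le s_k'\le s-g_k$, so $s_k^2-s_k'^2\ge2g_ks-g_k^2\ge\delta_k^2/2$. The same bound holds for $l$, which is slow unless $Q'=e$. This gives (15).

If $k$ is fast, then $\delta_k>16\tau^2$ and $h\le h_k+\tau^2$. Hence $h_{k+1}-h\ge\delta_k/8$. The function $m$ is constant on $[h,h_{k+1}]$, and $h'\ge h_{k+1}$. Thus

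$$0\le m(h')-m(h)\le h'-h-\delta_k/8,$$

and the first term in (15) is at least $\delta_k^2/64$. Since $\delta_l\le\psi_k+\tau^2\le2\delta_k/\theta$, inequality (15) follows again.

So $T_j$ is well defined and nonexpansive on this finite set. We extend it by Lemma 2 and compose the extension with $P_C$.

*Step 5: the residual.* The first coordinate of $T_jx_k-x_k$ is $\psi_k$. This proves the bound when $\psi_k\ge a$, and in particular for $k=0$. Otherwise, $\delta_k\le a+\tau^2=O(\varepsilon)$, so $\mu_k/\theta_k\le1/2$. Choose $j$ with $\langle v_k,b_j\rangle=a$. By (14), the corresponding entry of $T_jx_k$ is $\mu_k\langle v_{k+1},b_j\rangle/\theta_k\le a/2$. Hence $\|x_k-T_jx_k\|\ge a/2$. □

**Theorem 2.** *Let the parameters and $n\ge1$ be given. For each of the two methods, there is a problem in $\mathcal P$ for which*

$$\min_{0\le k\le n}R_k\gtrsim\frac{D}{n^{1/4}+V_n^{1/2}},$$

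*where $V_n=V_n^{\rm C}$ for CSEM and $V_n=V_n^{\rm P}$ for PSEM. In this problem, $\dim H=n+3+(N+2)(M+1)$, the set $C$ is a polyhedral cone, the equilibrium problems are monotone affine variational inequalities, and the mappings are nonexpansive.*

**Proof.** By scaling, we may assume $D=1$. We first choose selections $(i_k,j_k)$, a partition of $\{0,\dots,n\}$ into intervals $J$, and labels $j(J)$.

- For CSEM, take the cyclic selections, together with intervals and labels attaining $V_n^{\rm C}$.
- For PSEM, take sets $I_i$ attaining $V_n^{\rm P}$, and put $i_k=i$ on $I_i$. Put $j_k=1$, and use a single interval with label $1$.

Let $I_{J,i}=\{k\in J:i_k=i,\ j_k=j(J)\}$ and

$$V(k)=\sum_{J:\,\min J\le k}\Big(1+\sum_{i=1}^N\operatorname{Var}(I_{J,i}\cap[0,k])\Big).$$

Then $V(n)=V_n$. Passing from $k$ to $k+1$ either opens an interval or adds a last point to at most one class. Hence $0\le V(k+1)-V(k)\le\theta^{-2}$.

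For $k\in J$, let $w_k^i$ be the value of $w$ at the last element of $I_{J,i}$ not exceeding $k$. If there is no such element, use the first element of $I_{J,i}$. If $I_{J,i}$ is empty, put $w_k^i=0$. A chain attaining $\operatorname{Var}(I)$ can always be taken to end at $\max I$. Extending such chains gives

$$\sum_{i=1}^N(w_l^i-w_k^i)^2\le V(l)-V(k)\qquad\text{for }k<l\text{ in the same interval}.\tag{16}$$

For $k<l$ in different intervals, we have $V(l)-V(k)\ge1$.

For $0\le w\le1/\theta-1$, put

$$q_j(w)=(1+w)b_j+\sqrt{4\theta^{-2}-(1+w)^2}\;b_{M+1}.$$

This function is $2$-Lipschitz and has constant norm $2/\theta$. With $\varepsilon$ from Lemma 5, let

$$\tau=\frac{\varepsilon\lambda}{n^{1/4}+V_n^{1/2}},\qquad a=\frac{\varepsilon\lambda\theta^2\tau}{\sqrt{40N}},\qquad B=\frac{20Na^2}{\lambda^2\theta^2}=\frac{(\theta\varepsilon\tau)^2}{2}.$$

For $k\in J$ with $k\ge1$, define $Y_k$ by

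$$v_k=a\,b_{j(J)},\qquad\omega_k^i=\frac a\lambda\,q_{j(J)}(w_k^i)\cdot\begin{cases}1,&i=i_k,\\1-\tau,&i\ne i_k.\end{cases}$$

Put $\varphi_k=B(V(k)+\tau^2k)$. Finally, let $Y_{n+1}=Y_n$ and $\varphi_{n+1}=\varphi_n$.

We check the hypotheses of Lemma 5. The number $\|Y_k\|^2$ does not depend on $k$ and is at most $B/4$, which gives (a). If $j_k\ne j(J)$, both sides of (b) vanish. If $j_k=j(J)$, then $w_k^{i_k}=w_k$, and both sides equal $(1+w_k)a$.

For $k<l$ in different intervals, $\|Y_l-Y_k\|^2\le B\le\varphi_l-\varphi_k$. For $k<l$ in the same interval, (16) gives

$$\|Y_l-Y_k\|^2\le\frac{8a^2}{\lambda^2}\Big(V(l)-V(k)+\frac{N\tau^2}{\theta^2}\Big)\le\varphi_l-\varphi_k.$$

Furthermore, $\varphi_{k+1}-\varphi_k\le2B/\theta^2=(\varepsilon\tau)^2$, and

$$\varphi_{n+1}-\varphi_1+n\tau^4\le\tau^2V_n+2n\tau^4\le3\varepsilon^2\lambda^2\le\varepsilon.$$

This proves (c).

Lemma 5 now provides mappings for which $R_k\ge a/2$ for all $k\le n$. We have $e\in S$ and $\|x_0-e\|=1$. Conditions (A1)–(A3), (A4′) and demiclosedness follow from Lemma 4 and continuity in finite dimension. So the problem belongs to $\mathcal P$, which settles the case of CSEM.

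For PSEM, replace all the mappings by $T_1$. The residual bound is preserved, because $v_k=ab_1$, and the choice of $j_k$ becomes irrelevant. At $k=0$, all the points $z^i(x_0)$ coincide. For $k\ge1$, Lemma 4 gives

$$\|z^i(x_k)-x_k\|^2=(\tau^4+\tau^2)(1-h_k)^2+\lambda^2\|\omega_k^i\|^2,$$

whose unique maximizer is $i=i_k$. By induction, PSEM generates the prescribed points. □

Let $E_n^{\rm C}$ and $E_n^{\rm P}$ be the suprema of $\min_{k\le n}R_k$ over $\mathcal P$ for CSEM and PSEM, respectively. Theorems 1 and 2 give our main conclusion.

**Corollary 1.** *Uniformly in $n\ge1$ and in the sequences $\alpha_k\in[0,1]$ and $\beta_k\in[0,1-\theta]$,*

$$E_n^{\rm C}\asymp\frac{D}{n^{1/4}+(V_n^{\rm C})^{1/2}},\qquad E_n^{\rm P}\asymp\frac{D}{n^{1/4}+(V_n^{\rm P})^{1/2}}.$$

**Remark 1.** *The gain from oscillation concerns the fixed point residual only. Apply Lemma 5 with $Y_k=0$, $\varphi_k=0$, $a=0$, $j_k=1$ and $\tau=\varepsilon\lambda n^{-1/4}$, and replace all the mappings by $T_1$. The points $z^i(x_k)$ then coincide for all $i$, so both methods follow the constructed path. By Lemma 4, $\|x_k-y^i(x_k)\|\ge\tau/4$ for all $k\le n$, whatever the parameters are.*

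**Remark 2.** *On $\mathcal P$, both methods converge strongly even without $\alpha_k\to1$. By Lemma 3(i), $x_k$ converges to some $\bar x$ and $d_k\to0$. Lemma 3(ii), the selection rules and continuity give $T_j\bar x=\bar x$ and $z^i(\bar x)=\bar x$ for all $i,j$. Lemma 1(i) then gives $y^i(\bar x)=\bar x$, so $\bar x\in S$. Since (7) holds for every $p\in S$, we have $S\subset C_k$ for all $k$. Therefore $\bar x=P_S(x_0)$.*

## 4. A Comparison of Parameters and Algorithms

We now evaluate Corollary 1 for particular sequences. In this section, implied constants may also depend on the chosen sequences and on $D$.

**Corollary 2.** *Let $E_n$ denote either $E_n^{\rm C}$ or $E_n^{\rm P}$.*

*(i) If $\sum_k|w_{k+1}-w_k|<\infty$, then $E_n\asymp n^{-1/4}$.*

*(ii) We always have $E_n\gtrsim n^{-1/2}$. If $\alpha_k\to1$, then $\sqrt n\,E_n\to\infty$.*

**Proof.** We bound $V_n^{\rm C}$ from above by using a single interval. Part (i) follows from $\operatorname{Var}(I)\le(\sum_k|w_{k+1}-w_k|)^2$. For (ii), $w_k\ge0$ implies $\operatorname{Var}(I)\le2\sum_{k\in I}w_k^2$. Hence

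$$V_n\le1+2\sum_{k\le n}w_k^2.\tag{17}$$

The right side is $O(n)$, and it is $o(n)$ if $\alpha_k\to1$. □

The six cases tested in [9] combine

$$\alpha_k\in\Big\{1,\ 1-\frac1{k+2}\Big\}\qquad\text{with}\qquad\beta_k\in\Big\{\frac1{k+2},\ 0.5+\frac1{k+3},\ 0.99-\frac1{k+2}\Big\}.$$

In each case, $w_k$ is a bounded rational function of $k$, so it is eventually monotone. By Corollary 2(i), all six cases have the same worst-case order as the Mann choice. The next result gives parameters with a better order.

**Corollary 3.** *Let $\{\pi_k\}\subset[0,1]$ be periodic, let $0\le\gamma<1/4$, and take*

$$\alpha_k=1-\frac{\pi_k}{(k+1)^\gamma},\qquad\beta_k=\frac12.\tag{18}$$

*(i) If $\pi$ takes more than $N$ values, then $E_n^{\rm P}\asymp n^{\gamma-1/2}$. Otherwise, $E_n^{\rm P}\asymp n^{-1/4}$.*

*(ii) If for every $j$ there is an $i$ such that $\pi$ takes at least two values on $K_{ij}$, then $E_n^{\rm C}\asymp n^{\gamma-1/2}$. Otherwise, $E_n^{\rm C}\asymp n^{-1/4}$.*

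**Proof.** Here $w_k=(k+1)^{-\gamma}\pi_k$. On any set where $\pi$ is constant, $w$ is monotone and has quadratic variation at most $1$. This proves both statements beginning with "otherwise". For PSEM we use the level sets of $\pi$, and for CSEM we use one interval with an exceptional index $j$.

In the remaining cases, (17) gives $V_n\lesssim n^{1-2\gamma}$, and we need the reverse bound. Let $P$ be a period of $\pi$ divisible by $NM$. For large $n$, the interval $[n/2,n]$ contains at least $n/(4P)$ disjoint blocks of $P$ consecutive integers. If $k,l$ lie in one block and $\pi_k\ne\pi_l$, then $|w_k-w_l|\gtrsim n^{-\gamma}$.

In (i), for any partition into $N$ sets, the pigeonhole principle gives in every block such a pair belonging to one set $I_i$. The pairs belonging to the same set can be joined into a chain. Hence $V_n^{\rm P}\gtrsim n^{1-2\gamma}$.

In (ii), fix a partition into intervals and a label $j$ for each interval. A block containing the left endpoint of an interval contributes at least $1$. Every other block lies inside one interval, and it contains such a pair in some $K_{ij}$ with the label $j$ of that interval. Hence $V_n^{\rm C}\gtrsim n^{1-2\gamma}$. □

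For $\gamma>0$, the sequences (18) satisfy the parameter conditions of [9]. Thus every exponent in $[1/4,1/2)$ occurs for the algorithms exactly as they were proposed. The best exponent, $1/2$, requires giving up $\alpha_k\to1$, which Remark 2 permits. Table 1 lists some examples.

**Table 1.** Worst-case orders on $\mathcal P$ for $N,M\ge2$. The last three rows use (18).

| Parameters | CSEM | PSEM |
|---|---|---|
| The six cases of [9] | $n^{-1/4}$ | $n^{-1/4}$ |
| $\pi$ is the indicator of the multiples of $NM+1$ | $n^{\gamma-1/2}$ | $n^{-1/4}$ |
| $\pi$ vanishes on the multiples of $M$ and takes more than $N$ values | $n^{-1/4}$ | $n^{\gamma-1/2}$ |
| $\pi_k=(k\bmod(NM+1))/(NM)$ | $n^{\gamma-1/2}$ | $n^{\gamma-1/2}$ |

For the second and fourth rows, note that each nonempty $K_{ij}$ is a residue class modulo $\operatorname{lcm}(N,M)$. It therefore meets every residue class modulo $NM+1$.

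We can now decide, for our measure of accuracy, when the expectation in Remark 2 of [9] holds in the worst case.

**Corollary 4.** *Consider all parameter sequences with $\alpha_k\to1$ and $\sup\beta_k<1$.*

*(i) We have $E_n^{\rm P}=O(E_n^{\rm C})$ for all of them if and only if $N=1$.*

*(ii) We have $E_n^{\rm C}=O(E_n^{\rm P})$ for all of them if and only if $M=1$.*

**Proof.** If $N=1$, using a single interval gives $V_n^{\rm C}\le V_n^{\rm P}$.

If $M=1$, take any partition into intervals. A chain crosses each boundary between intervals at most once, so

$$\operatorname{Var}(K_{i1}\cap[0,n])\le\sum_J\big(\theta^{-2}+\operatorname{Var}(J\cap K_{i1})\big).$$

Summing over $i$ gives $V_n^{\rm P}\lesssim V_n^{\rm C}$. Corollary 1 now yields both sufficiency statements.

For necessity, take $0<\gamma<1/4$. The second row of Table 1 needs only $N\ge2$, and the third row needs only $M\ge2$. □

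## 5. Conclusions

For Lipschitz data and a constant step size, we determined the worst-case order of the smallest fixed point residual of CSEM and PSEM, for all prescribed parameters with $\sup\beta_k<1$. The Ishikawa step improves this order only through the quadratic variation of its weights, and never beyond $n^{-1/2}$. The two selection rules respond to different parts of that variation, so neither method dominates the other when $N,M\ge2$.

The examples depend on $n$, and their dimension grows with $n$. We have not determined the corresponding orders in a fixed dimension or for variable step sizes, nor the optimal dependence of the constants on $N$ and $M$.
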